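# Depth thresholds for scalable second-order consensus of hierarchical groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback from lower to higher ranks can destroy consensus in a growing hierarchy of double integrators that use the relative velocity protocol. We determine how deep the hierarchy can be when the control gains are fixed. The hierarchy is a rooted directed acyclic graph in which the total edge weight of each follower lies between two positive constants, and feedback is modeled by reverse edges. If every agent may receive boundedly many reverse edges of bounded weight, fixed gains exist if and only if a random walk reaches the root in bounded mean time. For edge weights bounded below, this means bounded depth. If instead the total weight of the reverse edges is bounded, the largest admissible depth for $n$ agents has exact order $(\log n)^{2/3}$. Beyond this order, every hierarchy is destabilized by one reverse edge of a suitable, possibly small, weight. The order is attained by weighted hierarchies with at most 13 parents per agent. In particular, no growing hierarchy with boundedly many children per agent withstands every single reverse edge.

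**Keywords:** Directed acyclic graphs, Reverse edges, Relative velocity protocol, Depth, Scalable second-order consensus

## 1. Introduction

In a hierarchical group, each member follows members of higher rank, so the interaction network is a directed acyclic graph (DAG). The Laplacian spectrum of a DAG is real, and double integrators on a rooted DAG reach consensus under any positive gains. Real groups also pass information upward. The resulting *reverse edges* [1] close directed cycles and can produce complex eigenvalues, to which second-order consensus is sensitive [2]. For chains with few reverse edges, consensus can be restored by changing gains or weights [3]. A growing group, however, needs gains that are chosen once.

Wang, Liu, Xiao, Xi and Zheng [4] studied this requirement under the name *scalable second-order consensus*. They showed that absolute velocity feedback always meets it when degrees and weights are bounded. For the relative velocity protocol they analyzed two hierarchies. A directed path fails under one long reverse edge, whereas an equally weighted directed star withstands all reverse edges. They conjectured that the difference is related to the height of the network, and left general hierarchies open.

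Other known limitations of relative feedback do not decide this question. Tegling, Bamieh and Sandberg [5] proved that fixed gains fail when a Laplacian eigenvalue approaches the origin at a nonzero angle. That criterion does not identify the DAGs in which reverse edges can create such an eigenvalue. The need for highly connected vehicles in [6] concerns undirected graphs, the amplification results in [7] concern strings, and the conditions for real spectra in [8, 9] concern particular classes of digraphs.

In this article, we treat general hierarchies under the relative velocity protocol. We assume that the total edge weight of each follower lies between two positive constants. Besides the height $H$, which measures longest paths from the root, we use the depth $D$, which measures shortest paths. There are three contributions.

- We characterize the hierarchies that tolerate bounded feedback at every agent (Theorem 1). If the edge weights are bounded below, these are the hierarchies of bounded depth, and the required gain ratio grows exponentially in $D$. This answers the question of [4]: bounded height is sufficient, and it is necessary for trees but not in general.
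- We prove that tolerating a single reverse edge, at every weight up to a given bound, already forces $D=O((\log(H+2))^{2/3})$ (Theorem 2). The failure of the path therefore extends to every growing hierarchy with boundedly many children per agent.
- We show that the exponent $2/3$ is exact for weighted hierarchies (Theorem 3). We construct hierarchies with boundedly many parents per agent and depth of order $(\log n)^{2/3}$ that tolerate all reverse edges of bounded total weight.

Section 2 introduces the graphs and an associated random walk. Section 3 states the problem, Section 4 proves the results, and Section 5 concludes.

**Notations:** The imaginary unit is $\mathbf j$. The all-one vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of a set $S$. The norm $\|\cdot\|$ is the maximum norm or the induced matrix norm. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, are absolute in the proofs unless a dependence is stated.

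## 2. Preliminaries

An edge $(i,j)$ of weight $a_{ij}>0$ means that agent $i$ receives information from agent $j$. The Laplacian acts by $(\mathcal Lf)_i=\sum_j a_{ij}(f_i-f_j)$.

**Definition 1.** A *hierarchy* $\mathcal G$ is a weighted DAG on $\{1,\dots,n\}$, $n\ge2$, in which every edge $(i,j)$ has $j<i$, and $d_i=\sum_j a_{ij}>0$ for all $i\ge2$. Vertex 1 is the *root*. For an edge $(i,j)$, we call $j$ a *parent* of $i$ and $i$ a *child* of $j$. The *depth* $D$ is the largest distance, counted in edges, between the root and a vertex. The *height* $H$ is the length of a longest directed path.

**Definition 2** ([1, 4]). An additional edge $(i,j)$ with $i<j$ is a *reverse edge* received by $i$. A hierarchy together with a set of reverse edges is a *mixed graph* $\bar{\mathcal G}$, with Laplacian $\bar{\mathcal L}$.

**Assumption 1.** There are constants $0<\underline d\le\bar d$ such that $\underline d\le d_i\le\bar d$ for all $i\ge2$.

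**Remark 1.** The upper bound follows from the assumptions of [4]. The lower bound is an addition, which keeps each follower attached to the hierarchy. Individual edge weights may be arbitrarily small.

Let $L$ and $\bar L$ be obtained from $\mathcal L$ and $\bar{\mathcal L}$ by deleting the row and column of the root. Let $X_t$ be the random walk that jumps from $i$ to its parent $j$ at rate $a_{ij}$, and let $T$ be the time at which it reaches the root. Put

$$F_v(z)=\mathbb E_v e^{-zT},\qquad G_v(z)=\frac{1-F_v(z)}{z}.$$

The function $F_v$ is a convex combination of products $\prod_i d_i/(d_i+z)$, each taken over the non-root vertices of a path between $v$ and the root. It thus extends to a rational function. Conditioning on the first jump gives $(G_v)_{v\ge2}=(zI+L)^{-1}\mathbf 1$.

The *mean depth* is $m=\max_v\mathbb E_vT=\|L^{-1}\mathbf 1\|$. For $z>0$, let $\phi(z)=\min_vF_v(z)$. Then

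$$D/\bar d\le m\le H/\underline d,\qquad e^{-zm}\le\phi(z)\le\frac1{zm}.\tag{1}$$

The first pair of bounds counts jumps, and the lower bound on $\phi$ is Jensen's inequality. For the last bound, the walk reaches the root before an independent exponential time of mean $1/z$ with probability at least $\phi(z)$. Hence $m\le1/z+(1-\phi(z))m$.

**Lemma 1.** *In a mixed graph, let $p_v\ge0$ be the weight of the reverse edge $(1,v)$. For $z\ne0$, the number $-z$ is an eigenvalue of $\bar{\mathcal L}$ if and only if there is $(f_1,y)\neq0$ with*

$$(zI+\bar L)y=f_1\mathbf 1,\qquad f_1+\sum_vp_vy_v=0.\tag{2}$$

**Proof.** Substitute $f_v=f_1-zy_v$, $v\ge2$, in $\bar{\mathcal L}f=-zf$. ∎

In particular, a single reverse edge $(1,v)$ of weight $p$ creates the eigenvalue $-z$ whenever $z$ is not real and $G_v(z)=-1/p$.

## 3. Problem statement

The agents are double integrators that use the relative velocity protocol on a mixed graph with weights $\bar a_{ij}$:

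$$\ddot x_i=\alpha\sum_j\bar a_{ij}(x_j-x_i)+\beta\sum_j\bar a_{ij}(\dot x_j-\dot x_i),\qquad\alpha,\beta>0.\tag{3}$$

Consensus means that all differences of positions and of velocities tend to zero. A mixed graph has a spanning tree, so its zero eigenvalue is simple and its other eigenvalues have positive real parts. By [2], system (3) reaches consensus if and only if

$$\frac{\beta^2}{\alpha}>\Gamma(\bar{\mathcal G}):=\max_{\lambda\ne0}\frac{\operatorname{Im}^2\lambda}{|\lambda|^2\operatorname{Re}\lambda},\tag{4}$$

where $\lambda$ runs over the eigenvalues of $\bar{\mathcal L}$.

**Definition 3.** Fix an integer $\xi\ge1$ and numbers $r,R>0$. Feedback is *locally bounded* if each agent receives at most $\xi$ reverse edges, each of weight at most $r$. It is *globally bounded* if the weights of all reverse edges sum to at most $R$. A family $\{\mathcal G_n\}$ of hierarchies, indexed by size, *tolerates* a class of feedback if one pair $\alpha,\beta$ gives consensus for all $n$ and all sets of reverse edges in that class.

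Locally bounded feedback is the class considered in [4]. We ask which families tolerate it, and how deep a family that tolerates globally bounded feedback can be.

To express (4) geometrically, let

$$\Omega_\kappa=\{z\ne0:\operatorname{Im}^2z\ge-\kappa|z|^2\operatorname{Re}z\}.$$

Then $\Gamma(\bar{\mathcal G})\ge\kappa$ if and only if $-\lambda\in\Omega_\kappa$ for some eigenvalue $\lambda$. The set $\Omega_\kappa$ shrinks as $\kappa$ grows and contains no negative real number. We will use the estimate

$$|z+x|\ge\min\{t/3,\ \sqrt\kappa\,t^{3/2}/8\},\qquad z\in\Omega_\kappa,\quad x\ge0,\quad t=|z|+x.\tag{5}$$

Indeed, $|z+x|\ge t/3$ if $x\ge2|z|$ or $\operatorname{Re}z\ge-|z|/2$. In the remaining case, $\operatorname{Im}^2z\ge\kappa|z|^3/2\ge\kappa t^3/54$.

## 4. Main results

We first settle locally bounded feedback. We then bound the depth of hierarchies that tolerate one reverse edge, and finally construct hierarchies that attain this bound.

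Reverse edges can make a large part of a deep hierarchy behave like one slow agent. The following lemma shows that four such agents suffice to produce an oscillation.

**Lemma 2.** *Consider a hierarchy on $\{0,1,2,3\}$ with root $0$, weights $c_{ji}$, and total weights $e_j=\sum_{i<j}c_{ji}$ satisfying $e_1>e_2>e_3>0$. One can add reverse edges, at most one received by each vertex, so that the Laplacian has a non-real eigenvalue.*

**Proof.** Suppose first that some vertex has a non-root parent. Let $j$ be the first such vertex and $i$ its largest parent. Then

$$G_j(z)=\frac1{z+e_j}\Big(1+\sum_{0<l\le i}\frac{c_{jl}}{z+e_l}\Big).$$

This function is negative on $(-e_i,-e_j)$ and tends to $-\infty$ at both ends, so it has a negative local maximum there. By the open mapping theorem, it takes slightly larger negative values at nearby points, which cannot be real. Lemma 1 then provides a suitable edge $(0,j)$.

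Otherwise the hierarchy is a star. Choose $b>e_1$, and add $(1,2)$ and $(2,3)$ with weights $b-e_1$ and $b-e_2$. The first entry of $(zI+\bar L)^{-1}\mathbf 1$ has a double pole at $-b$ with leading coefficient

$$\frac{(b-e_1)(e_2-e_3)}{b-e_3}>0.$$

Near $-b$, this entry is positive on the real axis and takes all sufficiently large negative values off it. Lemma 1 provides a suitable edge $(0,1)$. ∎

Let $\Gamma^*(\mathcal G)$ be the supremum of $\Gamma(\bar{\mathcal G})$ over all locally bounded feedback.

**Theorem 1.** *Under Assumption 1, there are $c,C>0$, depending only on $\underline d,\bar d,r$, such that*

$$c\,\phi(r)^{-1/3}-C\le\Gamma^*(\mathcal G)\le\frac1{\xi r\,\phi(\xi r)^2}.\tag{6}$$

*Hence a family tolerates locally bounded feedback if and only if its mean depth is bounded. If all edges of the hierarchies have weight at least a constant $\underline a>0$, this is equivalent to bounded depth, and $\Gamma^*=e^{\Theta(D)}$ as $D\to\infty$.*

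**Proof.** *Upper bound.* Put $\rho=\xi r$. We use only that each agent receives total reverse weight at most $\rho$. Thus $\bar{\mathcal L}=\mathcal L+\rho(I-Q)$ with $Q$ stochastic. Let $\lambda\ne0$ be an eigenvalue with $x=\operatorname{Re}\lambda<\rho$. Its eigenvector $f$ is not constant, and

$$f=\rho\int_0^\infty e^{-(\rho-\lambda)t}e^{-t\mathcal L}Qf\,dt.$$

Choose $u,v$ maximizing $|f_u-f_v|$. No two entries of $Qf$ differ by more than this maximum. Independent walks from $u$ and $v$, with hitting times $T$ and $T'$, are both at the root after time $T+T'$. Therefore

$$1\le\rho\int_0^\infty e^{-(\rho-x)t}\,\mathbb P(T+T'>t)\,dt\le\frac\rho{\rho-x}\big(1-\phi(\rho)^2\big).$$

So every nonzero eigenvalue satisfies $\operatorname{Re}\lambda\ge\rho\phi(\rho)^2$. The quotient in (4) is at most $1/\operatorname{Re}\lambda$, which gives the upper bound.

*Lower bound.* In this part, constants may depend on $\underline d,\bar d,r$. If the bound fails, there is a sequence of hierarchies with $\phi(r)\to0$ and $\phi(r)^{1/3}\Gamma^*\to0$.

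Put $\varrho=\underline d/(\underline d+r)$ and $t_j=\delta(\varrho/2)^{j-1}$ for $j=1,2,3$, where $\delta$ is defined by $\varrho^3t_1t_2t_3=\phi(r)$. Then $\delta\to0$ and $\delta\,\Gamma^*\to0$.

Let $F_v^u=\mathbb E_ve^{-rT_u}$, where $T_u$ is the hitting time of $\{1,\dots,u\}$. Set $v_0=1$, and let $v_j$ be the first vertex $v$ with $F_v^{v_{j-1}}\le t_j$. Since $F_v^u\ge\varrho\min_{v'<v}F_{v'}^u$, we have

$$F_v^{v_{j-1}}>\varrho t_j\qquad\text{for all }v\le v_j.$$

The vertices $v_1,v_2,v_3$ exist. Indeed, if $v_j$ were the first missing one, the strong Markov property would give $F_v(r)>\prod_{i\le j}\varrho t_i\ge\phi(r)$ for every $v$.

Let $I_0=\{1\}$ and $I_j=\{v_{j-1}+1,\dots,v_j\}$. Define

$$K(\lambda)=(\mathcal L+(r-\lambda)I)^{-1},\qquad k_{ji}(\lambda)=r\,(K(\lambda)\mathbf 1_{I_i})_{v_j}=r\int_0^\infty e^{-(r-\lambda)t}\,\mathbb P_{v_j}(X_t\in I_i)\,dt.$$

We have $\sum_{i<j}k_{ji}(0)=F_{v_j}^{v_{j-1}}\in(\varrho t_j,t_j]$. Pass to a subsequence along which $k_{ji}(0)/\delta\to c_{ji}$ for all $i<j$. The limits satisfy the hypothesis of Lemma 2. That lemma gives reverse edges $(j,l(j))$ of weights $q_j$, with $q_j=0$ if $j$ receives none, and a $4\times4$ Laplacian $\hat{\mathcal L}$ with a non-real eigenvalue $\hat\lambda$.

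We now add two kinds of reverse edges to $\mathcal G$:

- Each $u\in I_j\setminus\{v_j\}$ receives $(u,v_j)$ with weight $r$.
- Each $v_j$ receives $(v_j,v_{l(j)})$ with weight $\epsilon_j=\delta(d_{v_j}+r)q_j$, where $d_1=0$.

For small $\delta$ this feedback is locally bounded, even with $\xi=1$. The first $v_3$ vertices receive nothing from the others, so it suffices to find an eigenvalue of their block. With $y_j=f_{v_j}$, its eigenvalue equation reads

$$f=K(\lambda)\sum_i\big[r\,y_i\mathbf 1_{I_i}-\epsilon_i(y_i-y_{l(i)})\mathbf 1_{\{v_i\}}\big].$$

Evaluate this at $v_j$ and use $K(\lambda)\mathbf 1=\mathbf 1/(r-\lambda)$. A small $\lambda$ is then an eigenvalue exactly when the following four equations have a nonzero solution:

$$\frac\lambda{r-\lambda}y_j=\sum_{i<j}k_{ji}(\lambda)(y_j-y_i)+\sum_{i\le j}K(\lambda)_{v_jv_i}\,\epsilon_i(y_i-y_{l(i)}).\tag{7}$$

Put $\lambda=r\delta x$, with $x$ in a fixed compact set. For $i<j$, the Cauchy–Schwarz inequality gives

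$$|k_{ji}(\lambda)-k_{ji}(0)|\le C|\lambda|\,k_{ji}(0)^{1/2}=o(\delta).$$

Also, $|K(\lambda)_{v_jv_i}|\le k_{ji}(|\lambda|)/r\to0$ for $i<j$, while $K(\lambda)_{v_jv_j}=1/(d_{v_j}+r-\lambda)$. After division by $\delta$, system (7) therefore converges, locally uniformly in $x$, to $xy=\hat{\mathcal L}y$.

Hurwitz's theorem, applied to the determinant, yields eigenvalues $\lambda=r\delta(\hat\lambda+o(1))$. By (4), $\delta\,\Gamma^*$ stays away from zero along the subsequence. This contradiction proves (6).

The criterion in terms of $m$ follows from (1). If all weights are at least $\underline a$, then

$$\Big(\frac{\underline a}{\bar d+z}\Big)^D\le\phi(z)\le\Big(\frac{\bar d}{\bar d+z}\Big)^D,$$

which gives the remaining claims. ∎

**Remark 2.** By (1), bounded height implies tolerance of locally bounded feedback. The converse fails. If each $i\ge3$ has the parents $1$ and $i-1$, and all weights are one, then $H=n-1$ but $D=1$.

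The proof of Theorem 1 uses many reverse edges. We next show that one is enough once the depth exceeds a power of $\log H$. The argument combines a Bode-type integral, a familiar tool for vehicle strings [7], with the maximum principle. Its first estimate is in the spirit of the boundary rigidity theorem of Burns and Krantz [10].

**Theorem 2.** *Let $\mathcal G$ satisfy Assumption 1, and let $v$ be a vertex at distance $D$ from the root. Suppose that (3) reaches consensus whenever the single reverse edge $(1,v)$ is added with a weight in $(0,r]$. Then, with an absolute constant $C$,*

$$D\le C\,\bar d\,\kappa\,\big(\log(H+2)\big)^{2/3},\qquad\kappa=\max\{\beta^2/\alpha,\ 4/\underline d,\ 4/r\}.\tag{8}$$

**Proof.** Let $N(z)=rF_v(z)/(r+z)$. This is the Laplace transform of a positive random variable with mean $m'=\mathbb E_vT+1/r$. Define $a$ by $N(1/\kappa)=e^{-4a}$. Every path between $v$ and the root has at least $D$ edges, so

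$$4a\ge D\log\big(1+1/(\kappa\bar d)\big)\ge D/(2\kappa\bar d).$$

If $a<1$, this proves (8). For $a\ge1$, it suffices to prove

$$c\,a^3\le m'/\kappa\le C\log^2(H+2).\tag{9}$$

*Step 1: a phase bound.* Put

$$\Psi_0(z)=\frac1z+\frac1r,\qquad\Psi(z)=G_v(z)+\frac1r=\Psi_0(z)\big(1-N(z)\big).$$

Both functions are positive for $z>0$, and both omit $(-\infty,0]$ on $\Omega_\kappa$. For $\Psi_0$ this is clear. For $\Psi$, such a value would give $G_v(z)=-1/p$ with $p\in(0,r]$, contrary to Lemma 1 and the hypothesis.

Introduce the variables $\sigma$ and $\zeta$ by

$$z=z(\sigma)=\frac{\sigma^2}{\kappa(1+\sigma)}=\frac1{\kappa(\zeta^2-1/4)},\qquad\zeta=\frac1\sigma+\frac12.\tag{10}$$

The second expression shows that $z\in\Omega_\kappa$ whenever $\operatorname{Re}\sigma\ge0$ and $\sigma\ne0$. On this set define, with principal logarithms,

$$\ell(\sigma)=\operatorname{Log}\Psi_0(z(\sigma))-\operatorname{Log}\Psi(z(\sigma)).$$

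Then $\ell$ is analytic, $e^{-\ell}=1-N$, and $|\operatorname{Im}\ell|<2\pi$. Moreover, $\ell$ is positive on the positive axis, has a logarithmic singularity at $0$, and decays at least like $|\sigma|^{-2}$ at infinity.

For $\omega>0$ we have

$$\Psi_0(z(\mathbf j\omega))=-\frac\kappa{\omega^2}\Big(1-\frac{\omega^2}{\kappa r}+\mathbf j\omega\Big).$$

Since $\kappa r\ge4$, its argument is at most $-\pi+\pi\omega$. As $\arg\Psi>-\pi$, we obtain

$$\theta(\omega):=-\operatorname{Im}\ell(\mathbf j\omega)\ge-\pi\omega.\tag{11}$$

The residue theorem for $2\sigma\ell(\sigma)/(\sigma^2-s^2)$ in the right half-plane gives

$$\ell(s)=\frac2\pi\int_0^\infty\frac{\omega\,\theta(\omega)}{s^2+\omega^2}\,d\omega,\qquad s>0.\tag{12}$$

*Step 2: the left inequality in (9).* Let $\chi(t)=\big((t-\sin t)/t^3\big)^2$. This even entire function is comparable to $(1+t^2)^{-2}$ on the real line. It satisfies $|\chi(t)|\le4e^{2|\operatorname{Im}t|}|t|^{-4}$ for $|t|\ge1$.

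For $\operatorname{Re}\sigma\ge2$ we have $\operatorname{Re}z\ge1/\kappa$. Hence $|N|\le e^{-4a}$ and $|\ell|\le2e^{-4a}$ there. Move the integral of $\sigma\ell(\sigma)\chi(\mathbf ja\sigma)$ from the imaginary axis to the line $\operatorname{Re}\sigma=2$. The exponential factors cancel, leaving

$$\Big|\int_0^\infty\omega\,\theta(\omega)\chi(a\omega)\,d\omega\Big|\le Ca^{-4}.$$

By (11), the negative part of $\theta$ contributes at most $Ca^{-3}$ in absolute value. Its positive part $\theta_+$ therefore satisfies

$$\int_0^\infty\frac{\omega\,\theta_+(\omega)}{(1+a^2\omega^2)^2}\,d\omega\le Ca^{-3}.\tag{13}$$

Take $s_0=a^{-3/2}$ and $s_1=a^{-1/2}$. Then

$$0\le\frac1{s_0^2+\omega^2}-\frac1{s_1^2+\omega^2}\le a^3\min\{1,(a\omega)^{-4}\}.$$

So (12) and (13) give $\ell(s_0)\le\ell(s_1)+C$. Since $z(s_1)\ge1/(2a\kappa)$, Jensen's inequality gives $N(z(s_1))\le N(1/\kappa)^{1/(2a)}=e^{-2}$. Thus $\ell(s_0)\le C$, and

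$$c\le1-N(z(s_0))\le m'z(s_0)\le\frac{m'}{\kappa a^3}.$$

*Step 3: the right inequality in (9).* Regard $u=\log^+|1-N|$ as a function of $\zeta$. By (10) and conjugate symmetry, it takes the same value $b(t)$ at $1/2+\mathbf jt$ and at $-1/2+\mathbf jt$. The function $b$ is bounded and continuous.

In $\operatorname{Re}\zeta\ge1/2$, the function $q=e^{-\ell/8}$ has $|\arg q|\le\pi/4$. Thus $\operatorname{Re}q$ is positive and harmonic, and $u\le8\sqrt2\operatorname{Re}q$. A positive harmonic function dominates the Poisson integral of its boundary values. Since $q(1/2+Y)\le1$ for $Y>0$, it follows that

$$\int_{\mathbb R}\frac{Y\,b(t)}{Y^2+t^2}\,dt\le C.\tag{14}$$

Consider the half-strip $|\operatorname{Re}\zeta|\le1/2$, $\operatorname{Im}\zeta\ge1$. There $|z|\le1/\kappa\le\min\{\underline d,r\}/4$, so $|N|\le(4/3)^{H+1}$. Hence $u$ is subharmonic there and at most $H+2$.

On the boundary of the half-strip, $u$ is dominated by the sum of two nonnegative harmonic functions. One is the Poisson integral of $b$ for the full strip. The other is $2(H+2)e^{1-\operatorname{Im}\zeta}\cos(\operatorname{Re}\zeta)$. The maximum principle for bounded subharmonic functions gives

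$$u(\mathbf jy)\le\int_{\mathbb R}\frac{b(t)\,dt}{\cosh\pi(y-t)}+C(H+2)e^{-y},\qquad y\ge1.$$

Take $Y=\log(H+2)$. The average of $1/\cosh\pi(y-t)$ over $y\in[Y,2Y]$ is at most $CY/(Y^2+t^2)$. By (14), some $y\in[Y,2Y]$ therefore has $u(\mathbf jy)\le C$.

At this point $z=-1/(\kappa(y^2+1/4))$ is negative and exceeds $-\min\{\underline d,r\}$. Jensen's inequality gives $e^{m'|z|}\le N(z)\le C$. Hence $m'\le C\kappa Y^2$, which completes the proof. ∎

**Corollary 1.** *Let $\{\mathcal G_n\}$ satisfy Assumption 1.*

1. *Suppose that each vertex has at most $q_n\ge2$ children, where $\log q_n=o((\log n)^{1/3})$. For any $\alpha,\beta,r>0$ and all large $n$, some single reverse edge of weight at most $r$ destroys consensus.*
2. *If each $\mathcal G_n$ is a tree, then tolerance of locally bounded feedback, tolerance of globally bounded feedback, and bounded height are equivalent.*

**Proof.** In the first case, $n\le q_n^{D+1}$ and $H<n$, so (8) fails for large $n$. For trees we have $D=H$, so either kind of tolerance bounds $H$ by (8). The converse follows from (1) and the upper bound in Theorem 1, whose proof applies with $\rho=\xi r$ or $\rho=R$. ∎

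**Remark 3.** A dynamic controller does not remove these instabilities. Replace $\beta s+\alpha$ by any fixed real transfer function $\mathcal K(s)$ that is analytic at $0$ with $\mathcal K(0)>0$. Whenever the results above rule out tolerance, they give eigenvalues $-z$ with $z\in\Omega_\kappa$ and $\kappa\to\infty$. Since $-\operatorname{Re}z\le1/\kappa$, Geršgorin's theorem gives $z\to0$. The definition of $\Omega_\kappa$ gives

$$\operatorname{Re}\sqrt z\ge\min\{|z|^{1/2}/2,\ \sqrt{\kappa/8}\,|z|\}.$$

So the root $s=\sqrt{\mathcal K(0)z}+O_{\mathcal K}(|z|)$ of $s^2=z\mathcal K(s)$ eventually has positive real part.

We turn to the sharpness of Theorem 2. The construction starts from a walk on a cycle that cannot reach the root directly from a long arc. We make this walk acyclic by running it together with a finite clock. The clock uses heavy-tailed jumps, an idea related to Dungey's subordination of discrete semigroups [11]. Its jump distributions are sparsified by random sampling, as for random Cayley graphs [12].

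From now on, $k$ is a sufficiently large integer, and

$$\mu=4^{-k},\qquad Z_\varepsilon=\{z\in\Omega_{1/\varepsilon}:|z|\le\varepsilon,\ \operatorname{Im}z\ge0\}.$$

A *clock* is a finite acyclic discrete-time Markov chain with a start state $o$ and a unique terminal state $\dagger$. If $\mathsf T$ is its transition matrix, with zero row at $\dagger$, put

$$g_{\sigma\sigma'}(w)=\sum_{l\ge0}(\mathsf T^l)_{\sigma\sigma'}w^l.$$

**Lemma 3.** *There are absolute constants $\varepsilon_0,C$ such that, with $\Lambda=\exp(C2^k)$, some clock with at most $\Lambda$ states and at most two successors per state satisfies*

$$|g_{\sigma\sigma'}(w)|\le\Lambda\quad\text{for all }\sigma,\sigma',\qquad|g_{o\dagger}(w)|\le\mu/4,$$

*whenever $w=(1-\nu)/(1+z)$ with $\nu\in[\mu,1]$ and $z\in Z_{\varepsilon_0}$.*

**Proof.** *Step 1: the jumps.* For $1\le j\le k$, let $N_j=\lceil e^{2^j}\rceil$. Draw $8^j$ independent samples $l$ from $\{1,\dots,N_j\}$, with probabilities proportional to $1/l$. Let $\varphi_j(\zeta)$ be the average of $\zeta^l$ over the samples.

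By Hoeffding's inequality, at a fixed point of the unit circle, $\varphi_j$ deviates from its mean by more than $2x2^{-j}$ with probability at most $4\exp(-x^22^{j-1})$. Take a large constant $x$ and a union bound over $2^jN_j$ equally spaced points. Both $\varphi_j$ and its mean are $N_j$-Lipschitz on the circle. We can thus fix the samples so that the deviation is at most $C2^{-j}$ everywhere on it.

For $0<|\theta|\le\pi$, the partial sums of $\sum_l e^{\mathbf jl\theta}/l$ have bounded imaginary part and modulus at most $C\log(2\pi/|\theta|)$. The normalizing harmonic sum is at least $2^j$. Consequently, at $\zeta=e^{\mathbf j\theta}$,

$$|\operatorname{Im}\varphi_j|\le C2^{-j},\qquad|\varphi_j|\le C2^{-j}\log\frac{2\pi}{|\theta|},\qquad|1-\varphi_j|\le N_j|\theta|.\tag{15}$$

*Step 2: the clock.* The clock holds a counter, initially $N_k^2$, and runs in rounds. A round starts on rung 1 of a ladder with $k$ rungs. From rung $j<k$, the clock climbs one rung with probability $1/4$ and otherwise enters the $j$th tree. From rung $k$ it always enters the $k$th tree.

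The $j$th tree is binary, has depth $3j$, and is descended uniformly. Its leaves carry the $8^j$ samples. A leaf labeled $l$ is identified with the start of the next round, with the counter reduced by $l$. If the counter would become nonpositive, the leaf is identified with $\dagger$.

This clock is acyclic and has at most $C8^kN_k^2$ states. A round uses the $j$th tree with probability $p_j\in[3\cdot4^{-j},4\cdot4^{-j}]$, and then takes $4j$ steps. Its generating function is

$$\Phi(w,\zeta)=\sum_{j=1}^kp_jw^{4j}\varphi_j(\zeta).$$

*Step 3: a lower bound on the unit circle.* We claim that, for all $w$ in the statement,

$$|1-\Phi(w,e^{\mathbf j\theta})|\ge c\mu^{3/2}.\tag{16}$$

By continuity, assume $0<|\theta|\le\pi$. Put

$$\rho=\sum_jp_j(1-\operatorname{Re}\varphi_j)\ge0,\qquad\eta=\max\{2^{-k},\ 1/\log(2\pi/|\theta|)\}.$$

If $2^j\le1/(2\eta)$, the last bound in (15) gives $|1-\varphi_j|\le Ce^{-1/(2\eta)}\le C\eta^3$. For the remaining $j$, use the first bound and $|1-\varphi_j|\le2$. Summation yields

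$$\sum_jp_j|\operatorname{Im}\varphi_j|\le C\eta^3,\qquad\sum_j2^{-j}|1-\varphi_j|\le C\eta.$$

We also have $\eta^2\le C(\rho+\mu)$. Indeed, either $\eta\le C2^{-k}$, or the middle bound in (15) provides $j\le k$ with $2^{-j}\ge c\eta$ and $|\varphi_j|\le1/2$. In the latter case $\rho\ge p_j/2\ge c\eta^2$.

For $|1-w|\le1/20$,

$$|1-w^{4j}|\le C2^j|1-w|,\qquad|1-w^{4j}-4j(1-w)|\le C2^j|1-w|^2.$$

Let $b=\sum_j4jp_j\in[4,C]$. The identity $1-xy=(1-x)+(1-y)-(1-x)(1-y)$ now gives

$$1-\Phi=b(1-w)+\rho+O\big(|1-w|^2+|1-w|\eta+\eta^3\big).$$

Put $t=|z|+\nu+\rho/b$. Since $1-w=(z+\nu)/(1+z)$ and $\eta\le C\sqrt t$, for small $t$ this becomes

$$1-\Phi=b\,(z+\nu+\rho/b)+O(t^{3/2}).$$

Choose sufficiently small absolute constants $t_0$, then $\nu_0$, then $\varepsilon_0$. There are three cases.

- If $t\le t_0$, then (5) shows that the main term dominates, and $|1-\Phi|\ge t^{3/2}\ge\mu^{3/2}$.
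- If $t>t_0$ and $\nu\le\nu_0$, then $\operatorname{Re}(1-\Phi)\ge\rho-C|1-w|\ge t_0$.
- If $\nu>\nu_0$, then $|\Phi|\le|w|\le1-\nu_0/2$.

This proves (16).

*Step 4: coefficient bounds.* Fix $z$ and decrease $\nu$ from $1$ to $\mu$. The polynomial $1-\Phi(w,\cdot)$ starts as the constant $1$ and never vanishes on the unit circle. It therefore has no zeros in the unit disc, and (16) holds throughout the disc by the minimum modulus principle.

We may assume $|w|^4\le2$. Then $|\partial_\zeta\Phi|\le CN_k$ for $|\zeta|\le1+1/N_k$. So (16), with a smaller constant, extends to $|\zeta|\le1+c\mu^{3/2}/N_k$. By Cauchy's estimate, the Taylor coefficients $U_l$ of $1/(1-\Phi)$ in $\zeta$ satisfy

$$|U_l|\le C\mu^{-3/2}\exp(-c\mu^{3/2}l/N_k).$$

Here $U_l$ is the generating function of sequences of complete rounds that reduce the counter by exactly $l$.

A path between two states either stays within one round, or consists of a first piece, complete rounds, and a last piece. Each piece has at most $4k$ steps, and $|w|^{4k}\le2^k$. The last piece starts from one of at most $N_k$ counter values. Hence

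$$|g_{\sigma\sigma'}|\le2^k+4^kN_k\max_l|U_l|\le\Lambda,\qquad|g_{o\dagger}|\le2^kN_k\max_{l\ge N_k^2-N_k}|U_l|\le\mu/4$$

for large $k$. ∎

**Lemma 4.** *There is a hierarchy $\mathcal B$ with all $d_i=1$, $i\ge2$, at most 7 parents per vertex, at most $\exp(C2^k)$ vertices, and depth at least $D_0=\lfloor\mu^{-1/3}\rfloor$, with the following property. For $z\in Z_{\varepsilon_0}$, every entry of $(zI+L)^{-1}$ has modulus at most $\exp(C2^k)$, and every non-root vertex satisfies*

$$G_v(z)=\frac{b_v}{z+\nu_v}\Big(1+O\big(\sqrt{|z|+\mu}\,\big)\Big),\qquad b_v\in[1,2],\quad\nu_v\in[\mu,1].\tag{17}$$

**Proof.** *Step 1: a path of matrices.* Consider the cycle with $M=\mu^{-2}$ sites, indexed by $-M/2<i\le M/2$. Let $Q$ be the lazy walk on it, with $Q_{ii}=1/2$ and $Q_{i,i\pm1}=1/4$. Define $\gamma>0$ by $(1-\mu)\cosh^2(\gamma/2)=1$, and put

$$\psi_i=\min\Big\{1,\frac{\cosh(\gamma i)}{\cosh(\gamma D_0)}\Big\}.$$

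Then $(1-\mu)(Q\psi)_i\le\psi_i$, with equality for $|i|<D_0$. Since $\gamma^2\le C\mu$,

$$\tfrac12\le\psi_i\le1,\qquad\sum_i(1-\psi_i)\le C\mu D_0^3\le C.\tag{18}$$

Let $P$ run first through the matrices $(1-\nu)Q$, as $\nu$ decreases from $1$ to $\mu$. Then let it run through

$$(1-\mu)\operatorname{diag}(\psi^t)^{-1}Q\operatorname{diag}(\psi^t),\qquad\psi^t=(1-t)\mathbf 1+t\psi,\quad0\le t\le1.$$

This is a path of substochastic matrices of bounded length. It starts at $0$, and at its end the rows with $|i|<D_0$ sum to one.

Each $P$ is similar, through a diagonal matrix with entries in $[1/2,1]$, to a symmetric matrix with spectrum in $[0,1-\mu]$. Thus every rational function $g$ without poles on that interval satisfies

$$\|g(P)\|\le2\sqrt M\max_{[0,1-\mu]}|g|=\frac2\mu\max_{[0,1-\mu]}|g|.\tag{19}$$

*Step 2: their responses.* We show that the entries of $G^P=((1+z)I-P)^{-1}\mathbf 1$ have the form (17). On the first part of the path, $G^P=\mathbf 1/(z+\nu)$. On the second part,

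$$G_i^P=\frac1{\psi_i^t}\Big(\frac1{z+\mu}-t\sum_jV_{ij}(1-\psi_j)\Big),\qquad V=\big((1+z)I-(1-\mu)Q\big)^{-1}.$$

Put $y=(z+\mu)/(1-\mu)$, and let $\varrho$ be the solution of $\varrho+\varrho^{-1}=2+4y$ with $|\varrho|<1$. Solving the difference equation on the cycle gives

$$V_{ij}=\frac{4\,(\varrho^{|i-j|}+\varrho^{M-|i-j|})}{(1-\mu)(\varrho^{-1}-\varrho)(1-\varrho^M)},\qquad(\varrho^{-1}-\varrho)^2=16y(1+y).$$

The circle $|\varrho|=1$ corresponds to $y\in[-1,0]$. By (5), our $y$ is at distance at least $c\mu^{3/2}$ from that interval. Hence $1-|\varrho|\ge c\mu^{3/2}$, and $|\varrho|^M\le1/2$ for large $k$. It follows that $|V_{ij}|\le C|z+\mu|^{-1/2}$. Together with (18), this gives the form (17).

*Step 3: the hierarchy.* Let $S=\lceil\Lambda\mu^{-7}\rceil$. Choose $P_0=0,P_1,\dots,P_S$ along the path, with $\|P_s-P_{s-1}\|\le C/S$ and with the last $D_0$ matrices equal to its end point.

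The non-root vertices of $\mathcal B$ are the triples $(0,o,i)$ and the triples $(s,\sigma,i)$ with $1\le s\le S$. Here $\sigma\ne\dagger$ is a clock state and $i$ is a site. We identify $(s,\dagger,i)$ with $(s-1,o,i)$.

For $s\ge1$, the vertex $(s,\sigma,i)$ has parent $(s,\sigma',i')$ with weight $\mathsf T_{\sigma\sigma'}(P_s)_{ii'}$. Each non-root vertex gives the remainder of a unit total weight to the root. The graph is acyclic, has at most 7 parents per vertex, and has the stated size.

Each edge between non-root vertices changes $s$ and the site by at most one. A walk from $(S,o,0)$ thus needs at least $D_0$ steps before an edge to the root is available. So the depth is at least $D_0$.

*Step 4: the estimates.* Let $w=1/(1+z)$. By Lemma 3 and (19),

$$\|g_{o\dagger}(wP_s)\|\le\tfrac12,\qquad\|g_{\sigma\sigma'}(wP_s)\|\le2\Lambda/\mu.\tag{20}$$

Write $G_{s,\sigma}$ for the vector $(G_{(s,\sigma,i)})_i$. It satisfies

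$$G_{s,\sigma}=w\Big(\mathbf 1+P_s\sum_{\sigma'}\mathsf T_{\sigma\sigma'}G_{s,\sigma'}\Big),$$

whereas $G^{P_s}=w(\mathbf 1+P_sG^{P_s})$. Subtracting and iterating gives

$$G_{s,\sigma}-G^{P_s}=g_{\sigma\dagger}(wP_s)\big(G_{s-1,o}-G^{P_s}\big),\qquad G_{0,o}=G^{P_0}.$$

By (5) and (19), $\|((1+z)I-P)^{-1}\|\le C\mu^{-5/2}$. The resolvent identity then gives $\|G^{P_s}-G^{P_{s-1}}\|\le C\mu^{-5}/S$. Induction with the first bound in (20) yields $\|G_{s,o}-G^{P_s}\|\le C\mu^{-5}/S$. The second bound yields

$$\|G_{s,\sigma}-G^{P_s}\|\le C\Lambda\mu^{-6}/S\le C\mu.$$

This proves (17).

Finally, consider the block of $(zI+L)^{-1}$ from $(s,\sigma)$ to $(s',\sigma')$. It vanishes if $s'>s$ and equals $w\,g_{\sigma\sigma'}(wP_s)$ if $s'=s$. If $s'<s$, it equals

$$w\,g_{\sigma\dagger}(wP_s)\,g_{o\dagger}(wP_{s-1})\cdots g_{o\dagger}(wP_{s'+1})\,g_{o\sigma'}(wP_{s'}).$$

By (20), all entries are at most $C\Lambda^2\mu^{-2}$ in modulus. ∎

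Property (17) controls reverse edges received by the root. To control the others, we spread the walk over many copies of each vertex.

**Theorem 3.** *There is a family $\{\mathcal G_n\}$ of weighted hierarchies with all $d_i=1$, $i\ge2$, at most 13 parents per vertex, and*

$$D(\mathcal G_n)\ge c\,(\log n)^{2/3},$$

*that tolerates globally bounded feedback for every $R>0$. The gains depend only on $R$.*

**Proof.** *Step 1: the family.* Let $A$ be the weight matrix among the non-root vertices of $\mathcal B$. Let $W$ be the transition matrix of the de Bruijn walk on $\{0,1\}^B$, which deletes the first bit and appends a fair bit. Form the hierarchy with weight matrix $A\otimes W$ among its non-root vertices, and give the remainder of each unit total weight to the root.

This hierarchy has at most 13 parents per vertex. It has the same depth and the same functions $G_v$ as $\mathcal B$. From now on, $L$ refers to it, and $\mathcal R(z)=(zI+L)^{-1}$.

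Every entry of $W^l$ differs from $2^{-B}$ by at most $2^{-l}$. With $w=1/(1+z)$, expand

$$(A\otimes W)^l\,\mathcal R(z)=\sum_{j\ge0}w^{j+1}A^{l+j}\otimes W^{l+j}.$$

By Lemma 4, for $z\in Z_{\varepsilon_0}$ its entries have modulus at most $2^{-B}\exp(C2^k)+C2^{-l}$. The same holds at $z=0$, because the entries of $(I-A)^{-1}$ are hitting probabilities.

Choose $B=O(2^k)$ so that the first term is at most $\mu^4$. Averaging over a Poisson variable $l$ of mean $t$ gives

$$\big|(e^{-tL}\mathcal R(z))_{vu}\big|\le\mu^4+Ce^{-t/2},\qquad t\ge0,\quad z\in Z_{\varepsilon_0}\cup\{0\}.\tag{21}$$

The hierarchy has at most $\exp(C_12^k)$ vertices, with $C_1$ absolute. Given a large $n$, take the largest $k$ with $\exp(C_12^k)\le n$. Add vertices whose only parent is the root, with weight one, until there are $n$. This preserves (17) and (21), and the depth is at least $\lfloor(2^k)^{2/3}\rfloor\ge c(\log n)^{2/3}$. For small $n$, use a star.

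*Step 2: reduction to small $z$.* Fix $R$, and let $\varepsilon\le\varepsilon_0$ be sufficiently small in terms of $R$. For each fixed $n$, the upper bound in Theorem 1 with $\rho=R$ bounds $\Gamma$. We may therefore discard finitely many $n$ and assume $\mu\le\varepsilon$.

We claim that $\Gamma<\kappa:=2(1+R)/\varepsilon^2$ under all globally bounded feedback. Otherwise some mixed graph has an eigenvalue $-z$ with $z\in\Omega_\kappa$ and $\operatorname{Im}z\ge0$. Geršgorin's theorem gives

$$|z|^2\le2(1+R)(-\operatorname{Re}z)\le2(1+R)/\kappa=\varepsilon^2.$$

Thus $z\in Z_\varepsilon$. Put $\delta=|z|+\mu\le2\varepsilon$ and $\tau=\delta^{-1/4}$.

*Step 3: the walk soon stops using reverse edges.* Write $\bar L=L+\Pi$, and let $\pi_u$ be the total reverse weight received by $u\ge2$. Consider the walk with generator $-\bar L$, which is killed at the root.

A walk in the DAG visits each vertex at most once. So, from any vertex, the probability of never using a reverse edge is at least $\prod_u(1+\pi_u)^{-1}\ge e^{-R}$. By (21), the probability that the first reverse jump occurs at a finite time after $s$ is at most

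$$\sum_u\pi_u\,(e^{-sL}\mathcal R(0))_{vu}\le R(\mu^4+Ce^{-s/2}).$$

Let $J=\lceil\delta^{-1/8}\rceil$. If a reverse jump occurs after time $\tau/2$, then either there are more than $J$ reverse jumps, or one of the first $J$ waiting times is finite and exceeds $\tau/(2J)$. This has probability at most

$$(1-e^{-R})^J+JR\big(\mu^4+Ce^{-\tau/(4J)}\big)=O_R(\delta^3).$$

Couple the walk with one that ignores reverse edges after time $\tau/2$. This gives

$$\|e^{-\tau\bar L}-e^{-\tau\bar L/2}e^{-\tau L/2}\|=O_R(\delta^3).$$

By (21) at $t=0$ and at $t=\tau/2$, all entries of $e^{-\tau\bar L}\mathcal R(z)$ are then $O_R(\delta^3)$. Since $\sum_u|(\Pi y)_u|\le2R\|y\|$ for every $y$,

$$\|e^{-\tau\bar L}\mathcal R(z)\Pi\|=O_R(\delta^3).\tag{22}$$

*Step 4: a common half-plane.* Each $z+\nu_v$ has argument in $[0,\arg(z+\mu)]$. Moreover,

$$\pi-\arg(z+\mu)\ge\min\Big\{\frac13,\ \frac{\sqrt\delta}{8\sqrt\varepsilon}\Big\}.$$

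This is clear if $\operatorname{Re}z+\mu\ge0$. Otherwise it follows from (5) with $x=-\operatorname{Re}z$, since $|z+\mu|\le\delta$.

For small $\varepsilon$, the right side exceeds any prescribed multiple of $\sqrt\delta$. By (17), the number $1$ and all the numbers $G_v(z)$ thus lie in one sector of opening at most $\pi-4\sqrt\delta$. Also, $|e^{-zt}-1|\le2\delta^{3/4}$ for $0\le t\le\tau$. Hence there is a complex number $\omega$ with $|\omega|=1$ such that

$$\operatorname{Re}(\omega e^{-zt})\ge\sqrt\delta/2,\qquad\operatorname{Re}\big(\omega e^{-zt}G_v(z)\big)\ge0\qquad\text{for all }v\ge2,\ 0\le t\le\tau.\tag{23}$$

*Step 5: the contradiction.* Take a nonzero solution of (2), normalized so that $f_1\in\{0,1\}$. Its first equation implies both

$$y=f_1G-\mathcal R(z)\Pi y\qquad\text{and}\qquad y=f_1\int_0^\tau e^{-zt}e^{-t\bar L}\mathbf 1\,dt+e^{-z\tau}e^{-\tau\bar L}y.$$

Substitute the former into the latter and use (22):

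$$y=f_1\Big(\int_0^\tau e^{-zt}e^{-t\bar L}\mathbf 1\,dt+e^{-z\tau}e^{-\tau\bar L}G\Big)+O_R(\delta^3\|y\|).$$

If $f_1=0$, this forces $y=0$. So $f_1=1$. By (5) and (17), $\|G\|\le C\delta^{-3/2}$, and hence $\|y\|\le C\delta^{-3/2}$.

The matrices $e^{-t\bar L}$ are nonnegative. Since the killing rate is at most one, $e^{-t\bar L}\mathbf 1\ge e^{-t}\mathbf 1$. Therefore (23) gives

$$\operatorname{Re}(\omega y_v)\ge\sqrt\delta/4-O_R(\delta^{3/2})>0\qquad\text{for all }v\ge2.$$

It follows that $\operatorname{Re}\big[\omega(1+\sum_vp_vy_v)\big]>0$, contrary to the second equation in (2). Thus $\Gamma$ is bounded in terms of $R$ alone, and (4) provides the gains. ∎

**Remark 4.** Since $H<n$, Theorems 2 and 3 show that $(\log n)^{2/3}$ is the exact order of the largest admissible depth under Assumption 1. The order is the same for one reverse edge as for any number of reverse edges of bounded total weight. The hierarchies in Theorem 3 have bounded numbers of parents and bounded weights, as required in [4], but some of their weights are very small. We do not know whether the same order is attainable with unit weights.

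## 5. Conclusion

We studied the relative velocity protocol on hierarchies whose followers have total edge weight between two positive constants. Feedback at every agent can be tolerated with fixed gains exactly when the mean depth is bounded. Feedback of bounded total weight allows depth of order $(\log n)^{2/3}$ and no more. In both cases, some agents must have an unbounded number of children. The highly connected hub of the star in [4] thus reflects a feature of every hierarchy that tolerates such feedback. It remains open to find the depth threshold under globally bounded feedback when the weights of the hierarchy, or those of the reverse edges, are bounded away from zero.
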